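\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\Gen}{\mathcal{G}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\KL}[2]{\mathcal{KL}\left(#1\,\|\,#2\right)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{An exponential separation between Langevin MCMC and variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Langevin MCMC and variational inference both minimize the KL-divergence to a target density on $\R^d$. If the target is smooth and satisfies a log-Sobolev inequality, with condition number $\kappa$, then Langevin MCMC reaches error $\epsilon$ in $\tilde O(\kappa^2d/\epsilon)$ steps. We construct such targets on which the Gaussian initialization has divergence of order $d$, and no variational model of size $s$ removes more than a fraction $O(\log(ds)/\kappa^{1/3})$ of it. Here $\kappa$ can have any order between $\log^3 d$ and $d^3$. At the upper end, halving the divergence requires size $e^{\Omega(d)}$. The bound is unconditional, allows unlimited training, and lets the model call the potential and its derivatives. It covers normalizing flows, variational autoencoders, diffusion samplers and annealed importance sampling, whatever path they take to the target. We also show that estimating the log normalizing constant within a small multiple of $d$ takes $\exp(\Omega(\kappa^{1/3}))$ queries.
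\end{abstract}

\section{Introduction}

Consider a density
$$\p^*(x)=e^{-U(x)}/Z$$
on $\R^d$, where we can evaluate $U$ and its derivatives but are not given $Z$. Two large families of methods approximate $\p^*$, and both can be read as minimizing $F(\mu)=\KL{\mu}{\p^*}$.

The first is based on the Langevin diffusion
\begin{equation}\label{e:sde}
dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dB_t ,
\end{equation}
whose law follows the Wasserstein gradient flow of $F$ \cite{jko}. Cheng and Bartlett \cite{cb} used this to prove that its discretization, Langevin MCMC, converges in $F$ when $U$ is smooth and strongly convex. The rate comes from the inequality
\begin{equation}\label{e:lsi}
F(\mu)\le\frac1{2m}\,\E_\mu\Big\|\nabla\log\frac{\mu}{\p^*}\Big\|^2\qquad\text{for all }\mu ,
\end{equation}
which says that the gradient of $F$ is large whenever $F$ is. This is the log-Sobolev inequality. Vempala and Wibisono \cite{vw} later showed that it can replace convexity altogether.

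The second family is variational inference. One builds a model, such as a normalizing flow \cite{rm}, and tunes it to make $F$, or an upper bound on $F$, small. A good model gives more than samples: it can be run backwards, and it certifies a lower bound on $Z$.

Cheng and Bartlett pointed out a link between the two: the velocity field of the gradient flow itself defines a normalizing flow. This suggests that whenever Langevin MCMC makes $F$ small quickly, some variational model of moderate size does so too. The model would not have to imitate \eqref{e:sde}. It could take any route to $\p^*$.

We show that this is false. There are smooth targets satisfying \eqref{e:lsi} on which Langevin MCMC converges in polynomial time, while every variational model of subexponential size is asymptotically no better than the Gaussian from which the chain starts.

\section{Related Work}

Many methods combine Markov chains with variational objectives or importance weights. Examples are \cite{skw}, annealed importance sampling \cite{neal}, sequential Monte Carlo \cite{smc}, and samplers built on denoising diffusions \cite{ddpm,dds}. Deterministic versions of \eqref{e:sde} with a learned velocity are studied in \cite{bv,ish}. Lee et al.\ \cite{lpsr} use Langevin dynamics to construct well-conditioned padded flows for log-concave targets.

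Limitations of flows have been proved in terms of depth and bi-Lipschitz constants \cite{kmr,cornish}. Closest to our question is the work of Ghio et al.\ \cite{ghio}. Using methods of statistical physics, they predict that on certain spin glasses Langevin dynamics succeeds, while flow, diffusion and autoregressive samplers meet a phase transition along their particular interpolation paths. Montanari and Vu \cite{mv} prove that near-optimal polynomial-time score estimators can give incorrect diffusion samplers for an easily sampled distribution, assuming an information-computation gap. Song \cite{song} proves cryptographic hardness of score estimation. Our result applies to all paths at once, and the convergence of Langevin MCMC is proved. It needs no conjecture, but it treats $U$ as a black box.

For strongly convex $U$, the constant $Z$ can be estimated in polynomial time \cite{gll}. For general nonconvex $U$, sampling is already exponentially hard \cite{hz}. The classical reduction from counting to sampling \cite{jvv} needs self-reducibility, which \eqref{e:lsi} does not provide.

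Our proof borrows several ideas. The birthday bound for exploring a random graph is as in Goldreich and Ron \cite{gr}, and hiding vertices behind sparse random names is as in Childs et al.\ \cite{childs}. Samplers that cannot be run backwards have been studied in cryptography \cite{ikos}, where walks on isogeny graphs are a well-known candidate \cite{booher}. Wee \cite{wee} constructed samplable but incompressible sources relative to an oracle. We handle unlimited training by the multi-instance method for bounds against preprocessing (see e.g.\ \cite{cglq}). Our log-Sobolev bound is a decomposition argument in the spirit of \cite{jstv}.

\section{Our Contribution}

The main result is Theorem \ref{t:main}. It gives one target on which no small model with an encoder makes progress. Theorem \ref{t:elbo} shows the same for models that have no encoder but report an importance weight. Both are statements about what a model can represent, so better training cannot circumvent them. Theorem \ref{t:z} is a lower bound for arbitrary algorithms that estimate $Z$.

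Table \ref{tab} compares these results with the known upper bounds. Replacing convexity by \eqref{e:lsi} leaves the sampling guarantee unchanged, and makes the other two tasks exponentially hard.

\begin{table}[h]
\caption{Cost of three tasks. The lower bounds hold for large $d$ and $\kappa\ge C\log^3d$.}\label{tab}
\begin{center}\small
\begin{tabular}{|l|c|c|}
\hline
 & strongly convex & log-Sobolev\\
\hline
Langevin steps for $F\le\epsilon$ & $\tilde O(\kappa^2d/\epsilon)$ \cite{cb} & $\tilde O(\kappa^2d/\epsilon)$ \cite{vw}\\
\hline
Model size to halve $F$ & -- & $e^{\Omega(\min\{d,\kappa^{1/3}\})}$ (this paper)\\
\hline
Queries for $\log Z\pm cd$ & $\mathrm{poly}(d,\kappa)$ \cite{gll} & $e^{\Omega(\min\{d,\kappa^{1/3}\})}$ (this paper)\\
\hline
\end{tabular}
\end{center}
\end{table}

Our targets are not log-concave. The theorems also say nothing against a generator that has neither an encoder nor a weight, and they cannot, since Langevin MCMC is such a generator.

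\section{Definitions}

We write $c,C$ for positive absolute constants, which may change between occurrences, and $\|\cdot\|$ for the Euclidean or operator norm. All algorithms are assumed measurable.

A potential is \textbf{$L$-smooth} if $\|\nabla^2U\|\le L$ everywhere. If \eqref{e:lsi} also holds, its \textbf{condition number} is $\kappa=L/m$. Throughout, $\p_0=N(0,I_d)$. The \textbf{Langevin MCMC algorithm} with stepsize $h$ is
$$u^0\sim\p_0,\qquad u^{i+1}=u^i-h\nabla U(u^i)+\sqrt{2h}\,\xi^i,\qquad \xi^i\overset{iid}{\sim}N(0,I_d).$$
Let $\p_{kh}$ be the law of $u^k$. By Theorem 1 of \cite{vw}, if $U$ is $L$-smooth, \eqref{e:lsi} holds and $h\le m/(4L^2)$, then
\begin{equation}\label{e:vw}
F(\p_{kh})\le e^{-mhk}F(\p_0)+8hdL^2/m .
\end{equation}

A \textbf{query} at $x$ returns the restriction of $U$ to the unit ball around $x$. In particular it returns $U(x)$ and derivatives of all orders.

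A \textbf{variational model} has three parts:
\begin{enumerate}
\item a prior $\gamma$, which is a distribution on a Euclidean space of seeds of any dimension;
\item a generator $\Gen$, which is a deterministic algorithm taking a seed to a point of $\R^d$;
\item an encoder $\Enc$, which is a randomized algorithm taking a point of $\R^d$ to a seed.
\end{enumerate}
Both algorithms may make queries, and computation between queries is free. Let $\q=\Gen_\#\gamma$ be the output law. Let $\bQ$ be the law of $(\Gen(z),z)$ for $z\sim\gamma$, and $\bP$ the law of $(x,\Enc(x))$ for $x\sim\p^*$. The \textbf{variational gap} of the model is $\KL{\bQ}{\bP}$. Its \textbf{inversion error} is
$$\delta=d_{TV}\big(\mathrm{law}(\Enc(x)),\gamma\big)+\Pr\big(\|\Gen(\Enc(x))-x\|>1\big),\qquad x\sim\q .$$

A \textbf{scheme} is any assignment of models to finite binary strings, fixed before $U$ is chosen. For instance, the string may list the architecture and weights of neural networks that have gates for $U$ and its derivatives. A model has \textbf{size} $s$ if its string has at most $s$ bits and each of its algorithms always makes at most $s$ queries. The string may be chosen with complete knowledge of $U$. In this sense training is unlimited.

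\subsection{Background on variational models}\label{s:examples}

In the usual examples, the variational gap is $\log Z$ minus the evidence lower bound.

\textbf{Normalizing flows.} Here $\Gen$ is a bijection of $\R^d$ and $\Enc=\Gen^{-1}$. The gap is $F(\q)$ and $\delta=0$. Autoregressive models are of this form, through their conditional distribution functions.

\textbf{Padded flows.} Let $T$ be a bijection of $\R^{d}\times\R^{d'}$ and let $\Gen$ be its first component. Put $\Enc(x)=T^{-1}(x,\xi)$ with $\xi\sim N(0,I_{d'})$. The gap is $\KL{T_\#\gamma}{\p^*\otimes N(0,I_{d'})}$.

\textbf{Chains of Gaussian transitions.} These include Gaussian variational autoencoders, diffusion samplers, and annealed Langevin chains with learned drifts and learned backward kernels. The seed is the list of Gaussian innovations, which is in bijection with the trajectory. The encoder runs the backward kernels from $x$ and then solves for the innovations. The gap is the KL-divergence between the two laws of the trajectory.

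\textbf{Flows that are inverted numerically.} Let $\gamma=N(0,I_d)$, let $\Gen$ be an $A$-Lipschitz bijection with $A\ge1$, and put $t=1/(Ad)$. Let $\Enc$ compute $\Gen^{-1}$ to accuracy $t/d$ and add $N(0,t^2I_d)$ noise. For $x\sim\q$, the law of $\Enc(x)$ is within $1/d$ of $N(0,(1+t^2)I_d)$ in total variation. The reconstruction error is at most $d^{-2}+\|\xi\|/d$ with $\xi\sim N(0,I_d)$. Hence $\delta\le C/d$.

\section{Preliminary Lemmas}

From now on, $n$ is an integer with
\begin{equation}\label{e:n}
C\log(2d)\le n\le d
\end{equation}
for a sufficiently large $C$. In particular $n$ and $d$ are large. The lemmas are proved in Section \ref{s:supp}.

\subsection{A target built from a graph}

Set
$$M=\lfloor e^{n/1000}\rfloor,\quad N=M^2,\quad b=\lfloor d/n\rfloor,\quad r=12\sqrt n,\quad R=40r,\quad \ell=\lceil 2R\rceil .$$
By \eqref{e:n} we may assume $d\le M^{1/20}$. Fix unit vectors $e_1,\dots,e_N\in\R^n$ with $|\langle e_a,e_{a'}\rangle|\le 1/10$ for $a\ne a'$. They exist: by Hoeffding's inequality, normalized random sign vectors fail with probability at most $N^2e^{-n/200}<1$. We call $1,\dots,N$ \textbf{labels}, and give label $a$ the position $v_a=R(e_a-e_1)$.

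A \textbf{graph} is a triple $\Gamma=(V,\pi_1,\pi_2)$. Here $V$ is a set of $M'\le M$ labels, called vertices, which contains the root $1$, and $\pi_1,\pi_2$ are permutations of $V$. The edge $(a,j)$ joins $a$ to $\pi_j(a)$. It carries the $\ell$ \textbf{centers}
$$v_a+\tfrac i\ell\,(v_{\pi_j(a)}-v_a),\qquad i=0,\dots,\ell-1 .$$
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$, and let $\sigma_i=250^{i/\ell}$. For $y\in\R^n$ define
$$\beta(y)=\sum_{i=1}^{\ell}\sigma_i^{-n}e^{-\|y\|^2/(2\sigma_i^2)},\qquad
\rho(y)=\beta(y)+\sum_{\zeta}e^{-\|y-\zeta\|^2/2}\,\chi\Big(\frac{\|y-\zeta\|}{r}\Big),$$
where $\zeta$ runs over the $2M'\ell$ centers, with multiplicity. Let $\bar\rho$ be the same function with $\chi$ replaced by $1$. The background $\beta$ hides the graph from points that are far from it, and leads those points to the root.

Split $x\in\R^d$ into blocks $x_1,\dots,x_b\in\R^n$ and a remainder $x_0\in\R^{d-bn}$. The potential of $\Gamma$ is
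\begin{equation}\label{e:U}
U(x)=\tfrac12\|x_0\|^2-\sum_{i=1}^b\log\rho(x_i).
\end{equation}

\begin{lemma}\label{l:local}
For each $y\in\R^n$ there is a set $S(y)$ of at most $22$ labels, not depending on $\Gamma$, such that every edge with a center within distance $2r$ of $y$ has an endpoint in $S(y)$.
\end{lemma}

\begin{lemma}\label{l:reg}
Let $\Lambda=b\log(3M\ell)$. For every graph with $M'\le M$ vertices:
\begin{enumerate}
\item $\rho\le\bar\rho\le2\rho$, and $\E_{\p^*}\|x\|^2\le Cd$.
\item $U$ is infinitely differentiable and $Cn$-smooth.
\item $Z=Z_{M'}$ depends only on $M'$, and $Z_M/Z_{M'}\ge(M/(2M'))^b$.
\item $F(\p_0)\le\Lambda\le d$. If $M'=M$, then also $F(\p_0)\ge cd$.
\end{enumerate}
\end{lemma}

We call $\Gamma$ an \textbf{expander} if every $\alpha:V\to\R$, with average $\bar\alpha$, satisfies
\begin{equation}\label{e:expander}
\sum_{a\in V}(\alpha(a)-\bar\alpha)^2\le2\sum_{a\in V}\sum_{j=1}^2\big(\alpha(a)-\alpha(\pi_j(a))\big)^2 .
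\end{equation}

\begin{lemma}\label{l:lsi}
If $\Gamma$ is an expander, then $\p^*$ satisfies \eqref{e:lsi} with $m=c/n^2$.
\end{lemma}

\subsection{Exploring a random graph}\label{s:explore}

A \textbf{random graph} with $M'$ vertices is a uniformly chosen triple $(V,\pi_1,\pi_2)$. By Friedman's theorem \cite{friedman}, the second adjacency eigenvalue of the $4$-regular graph formed by two random permutations is at most $2\sqrt3+o(1)$ with probability $1-o(1)$, as $M'\to\infty$. Since $4-2\sqrt3>\frac12$, a random graph is an expander with probability $1-o(1)$.

An \textbf{exploration} keeps a set $K$ of known vertices, initially $\{1\}$. It adaptively performs operations of three kinds.
\begin{itemize}
\item A \emph{test} asks whether a given label is a vertex.
\item A \emph{step} asks for $\pi_j(a)$ or $\pi_j^{-1}(a)$, where $a\in K$.
\item A \emph{draw} returns ``background'' together with the root, with probability $\int\beta/\int\rho$. Otherwise it returns a uniform vertex. By Lemma \ref{l:reg}, $\int\beta/\int\rho\le2/(2M'+1)\le1/M'$.
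\end{itemize}
Every vertex found is added to $K$. The \textbf{explored graph} has vertex set $K$ and the edges revealed by steps. A \textbf{coincidence} is one of the following: a positive test of a label outside $K$; a step that reveals a new edge and returns a vertex already in $K$; a draw that returns a vertex already in $K$.

A query at $x$ can be answered with at most $110d$ operations. For each block, test the labels in $S(x_i)$, and take all four steps from each one that is a vertex. By Lemma \ref{l:local}, this finds every center within $r+1$ of $x_i$. \emph{We always answer queries in exactly this way}, even if some of the operations have been done before.

An exact sample from $\p^*$ needs one draw and at most one step per block. If the draw returns ``background'', sample the block from the density proportional to $\beta$. If it returns a vertex $a$, choose a uniform $j$ and a uniform center on the edge $(a,j)$, and add noise with density proportional to $e^{-\|y\|^2/2}\chi(\|y\|/r)$.

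\begin{lemma}\label{l:explore}
Let $M'\le M$, and consider an exploration with at most $\tau\le M'/2$ operations, whose rule does not depend on $\Gamma$.
\begin{enumerate}
\item On a random graph with $M'$ vertices, the number $J$ of coincidences satisfies $\E\lambda^J\le\exp(2\tau^2\lambda/M')$ for all $\lambda\ge1$.
\item Suppose there are no draws, and fix any possible initial part of the transcript. Conditionally on it, the laws of the remaining transcript on random graphs with $M$ and with $M'$ vertices are within $4\tau^2/M'$ in total variation.
\end{enumerate}
\end{lemma}

The argument now has three steps.
\begin{enumerate}
\item A generator can only reach vertices by walking from a small set of landmarks, even if it was trained on $\Gamma$.
\item To invert it on a sample from $\p^*$, an encoder must connect $b$ random vertices to those landmarks. This takes $b$ coincidences.
\item We thus obtain an event that is almost certain under $\bQ$ and has probability about $M^{-b}$ under $\bP$. The gap is then at least about $b\log M$, which is the size of $F(\p_0)$.
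\end{enumerate}

\section{Variational Inference Result}

\subsection{Theorem statement and discussion}

\begin{theorem}\label{t:main}
Fix a scheme, and let $n$ satisfy \eqref{e:n}. There is an infinitely differentiable potential $U$ on $\R^d$ that is $L$-smooth and satisfies \eqref{e:lsi}, with
$$L=Cn,\qquad m=c/n^2,\qquad cd\le F(\p_0)\le d,$$
and for which the following holds. For every $s\ge1$ and every variational model of size $s$, with $\eta=C\log(ds)/n$:
\begin{enumerate}
\item $\KL{\bQ}{\bP}\ge(1-\eta)\,F(\p_0)$.
\item $F(\q)\ge(1-\delta-\eta)\,F(\p_0)$, where $\delta$ is the inversion error.
\item If $s\le e^{cn}$, then $d_{TV}(\bQ,\bP)\ge1-e^{-cn}$.
\end{enumerate}
\end{theorem}

The condition number is $O(n^3)$. By \eqref{e:vw}, Langevin MCMC reaches $F\le\epsilon$ on this target in $\tilde O(n^6d/\epsilon)$ steps, for $\epsilon\le 1$. Two choices of $n$ are of particular interest.

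With $n=d$, Langevin MCMC runs in polynomial time, and every model of size $e^{o(d)}$ has gap at least $(1-o(1))F(\p_0)$.

With $n=\lceil\log^2d\rceil$, Langevin MCMC needs $\tilde O(d/\epsilon)$ steps, which is the rate obtained in \cite{cb} for well-conditioned convex potentials. Every model of polynomial size still has gap at least $(1-o(1))F(\p_0)$.

The theorem also shows that the scores needed by a diffusion sampler have no small representation, even in terms of $\nabla U$.

\begin{corollary}\label{c:score}
Let $U$ be as in Theorem \ref{t:main}. Put $h=d^{-3}$, $k=d^5$ and $\mu_j=\p^**N(0,jhI_d)$. Given vector fields $g_1,\dots,g_k$, consider the sampler
$$y_k\sim N(0,khI_d),\qquad y_{j-1}=y_j+hg_j(y_j)+\sqrt h\,\xi_j,\qquad \xi_j\overset{iid}{\sim}N(0,I_d),$$
with the encoder that adds $N(0,hI_d)$ noise $k$ times. If this model has size $e^{cn}$, then
$$h\sum_{j=1}^k\E_{\mu_j}\|g_j-\nabla\log\mu_j\|^2\ge cn .$$
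\end{corollary}

\begin{remark}
The fraction $\eta$ can tend to zero only if $\kappa$ grows, because the first step along the gradient flow always helps. Suppose $L\ge\max\{1,m\}$ and $F(\p_0)\le d$. Let $w(x)=\nabla U(x)-x$ and $T=\mathrm{Id}-hw$, with $h\le1/(4L)$. The change of variables formula, Gaussian integration by parts and \eqref{e:lsi} give
$$F(T_\#\p_0)-F(\p_0)\le-\tfrac h2\E_{\p_0}\|w\|^2+4h^2L^2d\le-hmF(\p_0)+4h^2L^2d .$$
With $h=mF(\p_0)/(8L^2d)$, this one-layer flow removes a fraction $F(\p_0)/(16\kappa^2d)$ of the divergence. We do not claim that the exponent $1/3$ of $\kappa$ in our bounds is optimal.
\end{remark}

\subsection{Proof of Theorem \ref{t:main}}

The next lemma carries out the first two steps of the plan. It says that the generator has a set of typical seeds, and that the encoder almost never finds a typical seed that explains a true sample.

\begin{lemma}\label{l:key}
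With probability at least $0.9$, a random graph with $M$ vertices has the following property. For every integer $s\in[d,M^{1/20}]$ and every model of size $s$, there is a set of seeds $\Omega$ with $\gamma(\Omega)\ge1-3/s$ such that the event
$$\mathcal A=\{(x,z):\ z\in\Omega,\ \|\Gen(z)-x\|\le1\}$$
satisfies $\bP(\mathcal A)\le9\,(2s^{10}/M)^b$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:main}]
Choose an expander with $M$ vertices that has the property in Lemma \ref{l:key}, and define $U$ by \eqref{e:U}. Lemmas \ref{l:reg} and \ref{l:lsi} give the bounds on $L$, $m$ and $F(\p_0)$.

For items 1 and 2 we may assume that $s\ge d$, by increasing $s$. We may also assume $s\le M^{1/20}$, since otherwise $\eta\ge1$ for $C$ large. We have $\log(3M\ell)\ge n/1000$ and $\ell\le Cs$, so Lemma \ref{l:key} gives
\begin{equation}\label{e:rare}
\log\frac1{\bP(\mathcal A)}\ge b\log\frac{M}{2s^{10}}-\log9\ge\Big(1-\frac{C\log s}{n}\Big)\Lambda .
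\end{equation}
For any law $\bQ'$, data processing applied to the indicator of $\mathcal A$ gives
\begin{equation}\label{e:dp}
\KL{\bQ'}{\bP}\ge\bQ'(\mathcal A)\log\frac1{\bP(\mathcal A)}-\log2 .
\end{equation}

Take $\bQ'=\bQ$. Then $\bQ(\mathcal A)=\gamma(\Omega)\ge1-3/s\ge1-3/n$. By \eqref{e:rare} and \eqref{e:dp}, the gap is at least $(1-\eta)\Lambda$, after enlarging the constant in $\eta$. Item 1 follows, because the gap is nonnegative and $\Lambda\ge F(\p_0)$.

Next let $\bQ'$ be the law of $(x,\Enc(x))$ for $x\sim\q$. The laws $\bQ'$ and $\bP$ use the same kernel from $x$ to $z$, so $\KL{\bQ'}{\bP}=F(\q)$. By the definition of $\delta$, we have $\bQ'(\mathcal A)\ge1-\delta-3/s$. Item 2 follows in the same way.

For item 3, apply Lemma \ref{l:key} with $s=\lfloor M^{1/20}\rfloor$. This gives
$$d_{TV}(\bQ,\bP)\ge\bQ(\mathcal A)-\bP(\mathcal A)\ge1-3/s-18/\sqrt M\ge1-e^{-cn}.\qedhere$$
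\end{proof}

\section{Normalizing Constant Result}

Some methods have no efficient encoder, but report a weight with each run. A \textbf{conservative estimator} is a randomized query algorithm whose output $\hat Z\ge0$ satisfies $\E\hat Z\le Z$ for every $L$-smooth potential, where $L=Cn$ is as in Lemma \ref{l:reg}. Its evidence lower bound is $\E\log\hat Z$. Schemes and sizes are defined as for models.

Importance sampling, annealed importance sampling and sequential Monte Carlo, in their unbiased forms, are conservative for every choice of proposals, intermediate densities and schedules. So is $\hat Z=e^{-U(x)}/\q(x)$ with $x\sim\q$, for any flow whose architecture makes it injective and which reports the density of its own output. In that case $\log Z-\E\log\hat Z=F(\q)$.

\subsection{Theorem statement and discussion}

\begin{theorem}\label{t:elbo}
Fix a scheme of conservative estimators. The potential in Theorem \ref{t:main} can be chosen so that, in addition, every estimator of size $s$ satisfies
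$$\log Z-\E\log\hat Z\ge\Big(1-\frac{C\log(ds)}{n}\Big)F(\p_0).$$
\end{theorem}

Importance sampling with a single sample from $\p_0$ already achieves $\log Z-\E\log\hat Z=F(\p_0)$. With $n=d$, no annealing method of subexponential size improves on this to leading order.

An estimator that is not conservative could simply store $Z$ in its string. For general estimators we therefore count all queries, including those made in training.

\begin{theorem}\label{t:z}
Let $n$ satisfy \eqref{e:n}. Consider the potentials on $\R^d$ that are $Cn$-smooth, satisfy \eqref{e:lsi} with $m=c/n^2$, and have $F(\p_0)\le d$. Suppose a randomized algorithm returns $\log Z$ within additive error $cd$, with probability at least $2/3$, for each of them. Then it makes at least $e^{cn}$ queries in the worst case.
\end{theorem}

In the language of optimization, Langevin MCMC efficiently samples from a near-minimizer of the free energy $\mu\mapsto\E_\mu U+\int\mu\log\mu$, while the minimum value $-\log Z$ cannot be approximated efficiently. Both theorems rest on the second part of Lemma \ref{l:explore}, and are proved in Section \ref{s:z}.

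\section{Supplementary Materials}\label{s:supp}

\begin{proof}[Proof of Lemma \ref{l:local}]
Put $\tilde y=y/R+e_1$. If $\|\tilde y\|>1.05$, let $S(y)$ be empty. Otherwise let $S(y)=\{a:\langle\tilde y,e_a\rangle\ge0.4\}$. If $S(y)$ has $k$ elements, then
$$0.4k\le1.05\,\Big\|\sum_{a\in S(y)}e_a\Big\|\le1.05\sqrt{k+k^2/10},$$
which forces $k\le22$.

A center $\zeta$ satisfies $\zeta/R+e_1=(1-t)e_a+te_{a'}$ with $t\in[0,\frac12]$, where $a,a'$ are the endpoints of its edge in a suitable order. This vector has norm at most $1$, and its inner product with $e_a$ is at least $0.45$. If $\|y-\zeta\|\le2r=R/20$, then $\tilde y$ is within $0.05$ of it, so $a\in S(y)$.
\end{proof}

Lemma \ref{l:reg} is proved in Section \ref{s:reg}.

\begin{proof}[Proof of Lemma \ref{l:lsi}]
Inequality \eqref{e:lsi} is equivalent to $\Ent_{\p^*}(f^2)\le\frac2m\E_{\p^*}\|\nabla f\|^2$ for smooth $f$, where $\Ent(g)=\E[g\log g]-\E g\log\E g$. We use the following standard facts \cite{bgl}.
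\begin{itemize}
\item The inequality tensorizes.
\item Multiplying a density by a function with values in $[\frac12,1]$ and renormalizing changes the constant by a factor of at most $2$ (Holley--Stroock).
\item A Gaussian with covariance $\sigma^2I$ satisfies $\Var(f)\le\sigma^2\E\|\nabla f\|^2$ and $\Ent(f^2)\le2\sigma^2\E\|\nabla f\|^2$.
\item $\Ent(g^2)\le\Ent((g-\E g)^2)+2\Var(g)$ (Rothaus).
\end{itemize}
By the first two facts and Lemma \ref{l:reg}, it suffices to treat the density $\bar\mu\propto\bar\rho$ on $\R^n$. This is a uniform mixture of $D=(2M'+1)\ell$ isotropic Gaussians $\mu_i$, each with $\sigma\le250$. Let $\alpha_i$ and $\nu_i$ be the mean and variance of $f$ under $\mu_i$. Then
\begin{equation}\label{e:nu}
\frac1D\sum_i\nu_i\le C\,\E_{\bar\mu}\|\nabla f\|^2 .
\end{equation}

\emph{Step 1: neighboring components.} Arrange the Gaussians in $2M'+1$ chains with $\ell$ links each. The chain of the edge $(a,j)$ runs through its centers, from $N(v_a,I)$ to $N(v_{\pi_j(a)},I)$. The last chain starts at the root and consists of $N(0,\sigma_i^2I)$, $i=0,\dots,\ell$.

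The two Gaussians of a link have KL-divergence at most $\frac12$. On an edge this holds because their means are at distance at most $2R/\ell\le1$. On the last chain the divergence is $\frac n2(e^{-t}-1+t)\le nt^2/4\le\frac12$, where $t=2\log(250)/\ell$. By Pinsker's inequality, $\int\min\{\mu_i,\mu_{i'}\}\ge\frac12$ for every link $(i,i')$. Integrating
$$(\alpha_i-\alpha_{i'})^2\le2(f-\alpha_i)^2+2(f-\alpha_{i'})^2$$
against this minimum gives $(\alpha_i-\alpha_{i'})^2\le4(\nu_i+\nu_{i'})$. Let $W$ be the sum of $(\alpha_i-\alpha_{i'})^2$ over all links. Each Gaussian lies in at most five links, so $W\le20\sum_i\nu_i$.

\emph{Step 2: variance.} For a vertex $a$, let $\alpha(a)$ be the mean of $f$ under $N(v_a,I)$. By Cauchy--Schwarz, the squared difference of any two means on one chain is at most $\ell$ times that chain's contribution to $W$. So \eqref{e:expander} gives $\sum_a(\alpha(a)-\bar\alpha)^2\le2\ell W$. Now compare each component with the start of its chain. Each chain accounts for $\ell$ components, and at most three chains start at a vertex. Therefore
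$$\sum_i(\alpha_i-\bar\alpha)^2\le6\ell\sum_a(\alpha(a)-\bar\alpha)^2+2\ell^2W\le14\ell^2W .$$
Together with \eqref{e:nu} and $\ell^2\le Cn$, this gives
$$\Var_{\bar\mu}(f)\le\frac1D\sum_i\big(\nu_i+(\alpha_i-\bar\alpha)^2\big)\le Cn\,\E_{\bar\mu}\|\nabla f\|^2 .$$

\emph{Step 3: entropy.} Let $g_i=(\E_{\mu_i}f^2)^{1/2}$, viewed as a function of a uniform index $i$. Then
$$\Ent_{\bar\mu}(f^2)=\frac1D\sum_i\Ent_{\mu_i}(f^2)+\Ent(g^2).$$
The first term is at most $C\,\E_{\bar\mu}\|\nabla f\|^2$. A nonnegative function on $D$ equally likely points has entropy at most $\log D$ times its mean. So Rothaus's inequality gives $\Ent(g^2)\le(2+\log D)\Var(g)$. Since $\E g^2=\E_{\bar\mu}f^2$ and $\E g\ge|\E_{\bar\mu}f|$, we have $\Var(g)\le\Var_{\bar\mu}(f)$. Finally $\log D\le n$, so $\Ent_{\bar\mu}(f^2)\le Cn^2\,\E_{\bar\mu}\|\nabla f\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:explore}]
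Condition on the internal randomness of the exploration and on the transcript before some operation. Call a label \emph{fresh} if it is outside $K$ and has not been tested. At this point at most $\tau$ labels are not fresh, and in particular $|K|\le\tau$.

All graphs consistent with the transcript have the same conditional probability. The number of ways to complete the two partial permutations does not depend on $V$. Hence $V\setminus K$ is a uniform subset of the fresh labels of the appropriate size, and given $V$ the completions are uniform. The conditional probability of a coincidence is therefore at most
$$\frac{M'}{N-\tau}\ \text{ for a test},\qquad\frac{\tau}{M'-\tau}\ \text{ for a step},\qquad\frac{\tau+1}{M'}\ \text{ for a draw}.$$
Since $N\ge M'^2$ and $\tau\le M'/2$, each of these is at most $2\tau/M'$. Thus $\E\lambda^J\le(1+2\tau\lambda/M')^\tau$, which proves item 1.

For item 2, note that the same transcripts are possible for $M$ and $M'$, since $\tau+1\le M'$. Suppose the next operation is not a coincidence. Then its answer is either determined by the transcript, or is ``no'' for a test of a fresh label, or is a uniform fresh label for a step along a new edge. None of these laws depends on the number of vertices. So the two explorations can be coupled to agree until one of them has a further coincidence. This has probability at most $2\tau^2/M+2\tau^2/M'$.
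\end{proof}

\begin{proof}[Proof of Lemma \ref{l:key}]
Fix an integer $s\in[d,M^{1/20}]$ and a model of size $s$. A \emph{run} on a seed $z$ computes $\Gen(z)$ and then makes one more query, at $\Gen(z)$. Its operations depend only on $\Gamma$ and $z$. A \emph{guess} of the run is a vertex that is tested before it has appeared anywhere else in that run. By induction on the operations, every vertex that appears in a run is joined to one of its guesses by edges that the run traverses. For $H\subseteq V$, let $\Omega(H)$ be the set of seeds all of whose guesses lie in $H$.

Consider the following exploration.
\begin{itemize}
\item \emph{Stage 1.} Perform runs on $s^2$ independent seeds from $\gamma$. Let $H_i$ be the set $K$ after $i$ runs, and let $H=H_{s^2}$. These are the landmarks.
\item \emph{Stage 2.} Perform $s$ independent trials. A trial samples $x\sim\p^*$ as in Section \ref{s:explore}, computes $z=\Enc(x)$, and performs the run on $z$. It \emph{succeeds} if $z\in\Omega(H)$ and $\|\Gen(z)-x\|\le1$.
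\end{itemize}
The number of operations is at most
$$110d(s+1)s^2+s\big(2d+110d(2s+1)\big)\le s^5\le M/2,$$
because $s\ge d$ and $d$ is large. Put $\lambda=M/(2s^{10})$, so that $\lambda\ge\sqrt M/2\ge e$. Lemma \ref{l:explore} gives $\E\lambda^J\le e$. By Markov's inequality,
\begin{equation}\label{e:good}
\E[\lambda^J\mid\Gamma]\le e^s
\end{equation}
fails with probability at most $e^{1-s}$. There are fewer than $2^{s+1}$ models of size $s$, and $\sum_{s\ge d}2^{s+1}e^{1-s}\le0.1$. So with probability at least $0.9$, \eqref{e:good} holds for all $s$ in the range and all models of size $s$. Fix such a graph. All expectations below are conditional on it.

\emph{Most seeds guess only landmarks.} By \eqref{e:good} and Jensen's inequality, $\E J\le s$. If the seed of run $i+1$ lies outside $\Omega(H_i)$, then that run tests a vertex that is not yet in $K$, which is a coincidence. The sets $H_i$ increase, so
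\begin{equation}\label{e:stage1}
s^2\,\E\big[1-\gamma(\Omega(H))\big]\le\sum_{i=0}^{s^2-1}\E\big[1-\gamma(\Omega(H_i))\big]\le\E J\le s .
\end{equation}

\emph{A successful trial contains at least $b$ coincidences.} Let $K_0\supseteq H$ be the set of known vertices when the trial starts. Call a component of the explored graph \emph{detached} if it contains a vertex drawn in this trial and no vertex of $K_0$. At the start there are no detached components. Each draw that is not a coincidence creates one. Their number can decrease only when a step joins two different components. Such a step is a coincidence, and it lowers the number by at most one. The trial has $b$ draws, so it suffices to show that no component is detached at the end of a successful trial.

A background draw returns the root, which is in $K_0$. For any other draw, the corresponding block $x_i$ lies within $r$ of a center on an explored edge at the drawn vertex. The $i$th block of $\Gen(z)$ lies within $r+1\le2r$ of that center. By Lemma \ref{l:local}, the last query of the run tests an endpoint of this edge. That endpoint is joined to a guess of the run, and the guess lies in $H\subseteq K_0$. So the component of the drawn vertex is not detached.

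\emph{Conclusion.} Given $H$, the trials succeed independently with a common probability $\theta(H)$. If all of them succeed, then $J\ge sb$. So \eqref{e:good} gives $\lambda^{sb}\,\E[\theta(H)^s]\le e^s$, and hence $\E\,\theta(H)\le e\lambda^{-b}$. By this bound, \eqref{e:stage1} and Markov's inequality, some value of $H$ satisfies both $1-\gamma(\Omega(H))\le3/s$ and $\theta(H)\le9\lambda^{-b}$. Take $\Omega=\Omega(H)$, for which $\bP(\mathcal A)=\theta(H)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:score}]
Item 3 of Theorem \ref{t:main} and the Bretagnolle--Huber inequality $1-d_{TV}(\bP,\bQ)\ge\frac12e^{-\KL{\bP}{\bQ}}$ give $\KL{\bP}{\bQ}\ge cn$. We bound this divergence from above by the usual calculation for diffusion models (compare \cite{benton}).

Let $\mathsf H_j$ and $I_j$ be the differential entropy and Fisher information of $\mu_j$. Put $\epsilon_j=\E_{\mu_j}\|g_j-\nabla\log\mu_j\|^2$, which we may assume is finite. Under $\bP$, Tweedie's formula says that $\E[y_{j-1}-y_j\mid y_j]=h\nabla\log\mu_j(y_j)$. Therefore
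$$\E\|y_{j-1}-y_j-hg_j(y_j)\|^2=hd-h^2I_j+h^2\epsilon_j .$$
The conditional entropy of $y_{j-1}$ given $y_j$ is $\frac d2\log(2\pi eh)+\mathsf H_{j-1}-\mathsf H_j$. The chain rule now gives
$$\KL{\bP}{\bQ}=\KL{\mu_k}{N(0,khI_d)}+\sum_{j=1}^k\Big(\mathsf H_j-\mathsf H_{j-1}-\frac h2I_j+\frac h2\epsilon_j\Big).$$
By convexity, the first term is at most $\E_{\p^*}\|x\|^2/(2kh)\le C/d$. By de Bruijn's identity and the decrease of Fisher information along the heat flow, $\mathsf H_j-\mathsf H_{j-1}\le\frac h2I_{j-1}$. The Fisher informations then telescope, leaving at most $\frac h2I_0=\frac h2\E_{\p^*}\Delta U\le hLd\le C/d$. Hence $\frac h2\sum_j\epsilon_j\ge cn-C/d$.
\end{proof}

\subsection{Proofs of Theorems \ref{t:elbo} and \ref{t:z}}\label{s:z}

\begin{proof}[Proof of Theorem \ref{t:elbo}]
As before, it suffices to treat integers $s\in[d,M^{1/20}]$. Fix an estimator of size $s$, and put $M'=4s^9\le M$. For a graph $\Gamma$, let $\theta(\Gamma)$ be the probability that $\hat Z>sZ_{M'}$. For every graph with $M'$ vertices, $\theta(\Gamma)\le1/s$ by Markov's inequality, because the estimator is conservative.

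Execute the estimator $s$ times independently on one random graph with $M$ vertices. This takes at most $110ds^2\le s^4$ operations. Condition on the earlier executions. By item 2 of Lemma \ref{l:explore}, the law of the next output is within $4s^8/M'=1/s$ in total variation of its law under some distribution on graphs with $M'$ vertices. So it exceeds $sZ_{M'}$ with conditional probability at most $2/s$. It follows that
$$\E[\theta(\Gamma)^s]\le(2/s)^s,\qquad\text{and so}\qquad\Pr\big(\theta(\Gamma)>2e/s\big)\le e^{-s}.$$
By the union bound used for \eqref{e:good}, with probability at least $0.9$ we have $\theta(\Gamma)\le6/s$ for all $s$ in the range and all estimators of size $s$. Choose the graph in the proof of Theorem \ref{t:main} to have this property as well.

By Lemma \ref{l:reg}, with probability at least $1-6/s$,
$$\log\frac{Z}{\hat Z}\ge b\log\frac M{8s^9}-\log s .$$
The right side is nonnegative and at least $(1-C\log s/n)\Lambda$. The negative part of $\log(Z/\hat Z)$ is at most $\hat Z/Z$, which has mean at most $1$. Taking expectations and using $\Lambda\ge\max\{F(\p_0),n/1000\}$ proves the theorem.
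\end{proof}

\begin{proof}[Proof of Theorem \ref{t:z}]
Suppose the algorithm makes at most $e^{cn}$ queries on the potentials in the statement, and stop it after that many queries on any other potential. Let $M'=\lceil\sqrt M\rceil$ and $\tau=110de^{cn}$. For small $c$, \eqref{e:n} gives $4\tau^2/M'\le0.1$. By Lemma \ref{l:explore}, the laws of the output on random graphs with $M$ and with $M'$ vertices are within $0.1$ in total variation.

Each of these random graphs is an expander with probability at least $0.99$. In that case its potential belongs to the class, by Lemmas \ref{l:reg} and \ref{l:lsi}. So the first law gives mass at least $0.66$ to the interval $\log Z_M\pm cd$, and the second gives mass at least $0.66$ to $\log Z_{M'}\pm cd$. These intervals are disjoint for small $c$, since
$$\log Z_M-\log Z_{M'}\ge b\log\frac M{2M'}\ge\frac{d}{5000}.$$
The two laws are thus at distance at least $0.32$, a contradiction.
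\end{proof}

\subsection{Regularity of the target}\label{s:reg}

\begin{proof}[Proof of Lemma \ref{l:reg}]
\emph{Item 1.} Every center has $\|\zeta\|\le2R$. Suppose $t=\|y-\zeta\|\ge r/2$. Then $\|y\|\le2R+t\le161t$, so the last term of $\beta$ gives $\beta(y)\ge250^{-n}e^{-t^2/4}$. Since $t^2/4\ge9n$, we get $e^{-t^2/2}\le e^{-3n}\beta(y)$. Summing over the centers,
$$0\le\bar\rho-\rho\le2M\ell e^{-3n}\beta\le\rho .$$
Each Gaussian in $\bar\rho$ has second moment at most $Cn$, and the bound on $\E_{\p^*}\|x\|^2$ follows.

\emph{Item 2.} The function $\rho$ is smooth and positive, and it suffices to show $\|\nabla^2\log\rho\|\le Cn$. Suppose first that $\|y\|\le3R$. The gradient and Hessian of each summand of $\rho$ are bounded by $C\sqrt n$ and $Cn$ times the corresponding summand of $\bar\rho$. By item 1, $\|\nabla\rho\|\le C\sqrt n\,\rho$ and $\|\nabla^2\rho\|\le Cn\rho$, which gives the bound.

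If $\|y\|>3R$, then $\rho=\beta$ near $y$. Let $w_i$ be the $i$th term of $\beta(y)$ divided by $\beta(y)$. Then
$$-\nabla^2\log\beta(y)=\Big(\sum_iw_i\sigma_i^{-2}\Big)I-\Var_{i\sim w}(\sigma_i^{-2})\,yy^\top .$$
The first term has norm at most $1$. Put $t_i=\sigma_i^{-2}-250^{-2}\in[0,1]$. Since $\|y\|^2\ge2\cdot250^2n$,
$$w_i\le\frac{w_i}{w_\ell}=(1+250^2t_i)^{n/2}e^{-t_i\|y\|^2/2}\le e^{-t_i\|y\|^2/4}.$$
So the second term has norm at most $\sum_it_i^2\|y\|^2e^{-t_i\|y\|^2/4}\le2\ell\le Cn$.

\emph{Item 3.} We have $\int\rho=\ell(2\pi)^{n/2}(1+2M'\omega)$, where $\omega=\E\chi(\|\xi\|/r)\in[\frac12,1]$ for $\xi\sim N(0,I_n)$. Also $Z=(2\pi)^{(d-bn)/2}(\int\rho)^b$. The claim follows from $(1+2M\omega)/(1+2M'\omega)\ge M/(2M')$.

\emph{Item 4.} Let $\mu=\rho/\int\rho$, so that $F(\p_0)=b\,\KL{N(0,I_n)}{\mu}$. Two centers lie at the origin, so $\rho\ge\bar\rho/2\ge e^{-\|y\|^2/2}$. Also $\int\rho\le3M\ell(2\pi)^{n/2}$. The density of $N(0,I_n)$ is thus at most $3M\ell\,\mu$, and $F(\p_0)\le\Lambda\le bn\le d$.

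Now let $M'=M$. By Lemma \ref{l:local}, at most $88\ell$ centers lie within $2r$ of the origin. Counting these and the background gives $\mu(\|y\|\le r)\le89/M$. The same ball has probability at least $0.99$ under $N(0,I_n)$. As in \eqref{e:dp},
$$F(\p_0)\ge b\big(0.99\log(M/89)-\log2\big)\ge cd.\qedhere$$
\end{proof}

\end{document}
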